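# Cartesian grids are worst-case optimal for derivative-free global optimization on a box

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization, over a box in $\mathbb R^n$, of a function whose Hessian is at most $2KI$ and whose partial derivatives at a global minimizer are at most $G\le\infty$ in magnitude, with $K$ and $G$ known. For every dimension, box and tolerance, we determine the optimal worst-case expected number of function evaluations to within a factor $O(n^5)$. The answer is given by one-dimensional linear programs, and it is attained by random search on weighted Cartesian grids. On the unit cube, with tolerance $nD$, with $D/K$ fixed and small, and with $n$ large, such a grid is also necessary: an algorithm that does not evaluate many points near it loses a factor exponential in $n$. In the same regime, the boundary of feasibility can be avoided entirely if $G$ is small compared with $\sqrt{KD}$, and avoiding it has an exponential cost if $G$ is large compared with $\sqrt{KD}$.

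**Keywords** Derivative-free optimization · Cartesian grid · Delaunay triangulation · Worst-case complexity · Rate–distortion theory

## 1 Introduction

This paper asks how many function evaluations are needed, and where they must be placed, to solve

$$\text{minimize } f(x)\ \text{ with } x\in L=\{x\in\mathbb R^n \mid a\le x\le b\},\qquad a<b, \tag{1}$$

when $f$ may be nonconvex. As in [4], a target value $f_0$ is given, and the search ends at the first point with $f\le f_0$. We write $\varepsilon=f_0-\min_L f>0$ for the tolerance.

The Delaunay-based algorithm Δ-DOGS [5] places many datapoints on the boundary of $L$, as do Kriging-based methods [1,17]. Beyhaghi and Bewley [4] reduced this effect by restricting the datapoints to a successively refined Cartesian grid and leaving some boundary points unevaluated. They regarded the Cartesian grid as a weakness in higher dimensions, and proposed other lattices for future work. Two questions remain. Which evaluations on the boundary are really needed, and what should replace the Cartesian grid?

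Three lines of earlier work bear on these questions.

The first is worst-case complexity. Optimal search for Lipschitz functions is a covering problem [20], and bounded curvature gives the order $\varepsilon^{-n/2}$ in fixed dimension [12,21]. For general $\varepsilon$, the upper and lower bounds known to us differ by a factor exponential in $n$.

The second is the design of experiments in high dimension. Zhigljavsky and Noonan [13,23] found, through approximations and simulations, that uniform designs cover the cube poorly and that two-level designs on a smaller cube cover it well.

The third is rate–distortion theory, from which our main tools come. Coverings of product spaces are governed there by one-dimensional programs [3,6,11]. The solutions of such programs are often discrete [8,16,19], and good codes reproduce their statistics [22]. For ordinary Euclidean coverings of a cube, the exponential rate found below is the one that the type covering lemma [6] leads one to expect. The additions made here are the treatment of binding constraints, an estimate with polynomial loss that is uniform in all the data, and the consequences for adaptive optimization.

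We prove three results for the class $\mathcal F(K,G)$ of Definition 1.

1. For every box and tolerance, the optimal worst-case expected number of evaluations lies between $N_*/2$ and $Cn^5N_*$, where $N_*$ is given by (5). The upper bound is attained on Cartesian grids (Theorem 1).
2. On the unit cube, with $\varepsilon=nD$, $D/K$ fixed and small, and $n$ large, every nearly optimal algorithm must evaluate many points whose coordinates lie near the levels of one particular grid, with prescribed frequencies (Theorem 2).
3. In the same regime, this grid avoids the boundary if $G\le c\sqrt{KD}$ and includes it if $G\ge C\sqrt{KD}$ (Theorem 3).

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

Section 2 defines the problem and relates it to the Delaunay uncertainty function. Section 3 constructs the grids and the algorithm, and Sect. 4 proves the complexity bounds. Section 5 treats the necessity of the grid and the role of the boundary. Section 6 gives explicit values and covers two further function classes. Section 7 concludes.

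## 2 Binding constraints and the Delaunay uncertainty function

**Definition 1** For $K>0$ and $0\le G\le\infty$, the class $\mathcal F(K,G)$ consists of the functions $f\in C^2(L)$ such that $\nabla^2f\le 2KI$ on $L$ and $\|\nabla f(x^*)\|_\infty\le G$ at some global minimizer $x^*$.

An *algorithm* knows $L,K,G,\varepsilon$ and $f_0$. For every history of evaluations it selects a next point of $L$, possibly at random, and it halts when a value at most $f_0$ is found. Its *cost* is the supremum over the class of its expected number of evaluations. The infimum of the cost over all algorithms is denoted $\mathcal N$.

The number $G$ bounds the Lagrange multipliers at the solution. The case $G=0$ includes all problems with an interior solution. The case $G=\infty$ imposes only the curvature bound on $f$ used in [4].

**Definition 2** For $x,y\in L$, let $d(x,y)=\sum_i d_i(x_i,y_i)$, where

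$$d_i(x_i,y_i)=\begin{cases}K(x_i-y_i)^2, & a_i<x_i<b_i,\\ K(x_i-y_i)^2+G|x_i-y_i|, & x_i\in\{a_i,b_i\},\end{cases}$$

with $\infty\cdot0=0$.

The partial derivatives at $x^*$ vanish in the coordinates that are not at a bound. Taylor's theorem therefore gives

$$f(y)-f(x^*)\le d(x^*,y)\qquad\text{for all } f\in\mathcal F(K,G),\ y\in L. \tag{2}$$

For $G=\infty$, the quantity $d(x,y)$ is finite exactly when every constraint binding at $x$ is binding at $y$. This is the activation condition of [4].

Let $S\subset L$ be a finite set containing the vertices. On a Delaunay simplex of $S$ with circumcenter $o$ and circumradius $r$, the uncertainty function of [4,5] is $e(x)=r^2-\|x-o\|^2$. By the standard lifting construction (see, e.g., [15]), $E(x)=e(x)+\|x\|^2$ is the largest convex function on $L$ that equals $\|x\|^2$ on $S$.

**Lemma 1** *If $G=\infty$, then $K\max_{x\in L}e(x)=\max_{x\in L}\min_{y\in S}d(x,y)$.*

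*Proof* Let $\Phi$ be the smallest face of $L$ containing $x$. Write $x=\sum\lambda_jy_j$ in its Delaunay simplex, with all $\lambda_j>0$. Then all $y_j$ lie in $\Phi$, and $e(x)=\sum\lambda_j\|y_j-x\|^2$. Hence $Ke(x)\ge\min_{y\in S} d(x,y)$.

Now let $x$ maximize $e$. Then $E(z)\le e(x)+\|z\|^2$ on $\Phi$, with equality at the relative interior point $x$. So $2x$ is a subgradient at $x$ of the restriction of $E$ to $\Phi$. For $y\in S\cap\Phi$, this gives $\|y\|^2\ge E(x)+2x^T(y-x)$, that is, $\|y-x\|^2\ge e(x)$. □

## 3 Search on weighted Cartesian grids

This section constructs the grids and presents Algorithm 1. We begin with a single normalized coordinate.

**Definition 3** For $w>0$ and $0\le g\le\infty$, define on $[0,w]^2$

$$\kappa(x,y)=\begin{cases}e^{-(x-y)^2}, & 0<x<w,\\ e^{-(x-y)^2-g|x-y|}, & x\in\{0,w\}.\end{cases}$$

Let $M=M(w,g)$ be the least total mass of a nonnegative measure $Q$ on $[0,w]$ such that

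$$F(x):=\int\kappa(x,y)\,dQ(y)\ge1\qquad\text{for all }x\in[0,w]. \tag{3}$$

**Lemma 2** *The least mass is attained. There is a nonnegative measure $P$ of mass $M$, symmetric about $w/2$, such that*

$$H(y):=\int\kappa(x,y)\,dP(x)\le1\qquad\text{for all }y\in[0,w].$$

*For every optimal $Q$, we have $F=1$ $P$-almost everywhere and $H=1$ $Q$-almost everywhere. Moreover,*

$$\max\{1,\,w/\sqrt\pi\}\le M\le 2+w/\sqrt\pi. \tag{4}$$

*Proof* The measure $\delta_0+\delta_w+dy/\sqrt\pi$ satisfies (3), because $\pi^{-1/2}\int_t^\infty e^{-u^2}du\le e^{-t^2}$ for $t\ge0$. This gives the upper bound in (4).

The kernel is bounded, lower semicontinuous in $x$, and upper semicontinuous in $y$. By Fatou's lemma, $\iint\kappa\,dP\,dQ$ has the same semicontinuity properties on the weakly compact convex sets of probability measures. By the minimax theorem for semicontinuous functions [18], it has a saddle point, with $P$ minimizing and $Q$ maximizing. The value is $1/M$. Multiplying both measures by $M$, and symmetrizing $P$, gives the required pair.

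The two equalities follow from $M\le\int F\,dP=\int H\,dQ\le M$. The same computation shows that every measure with $H\le1$ has mass at most $M$. The measures $\delta_0$ and $dx/\sqrt\pi$ give the lower bound in (4). □

For $x\in[0,w]$, let $\pi_x$ be the probability measure $\kappa(x,y)\,dQ(y)/F(x)$. The next lemma is what makes our estimates uniform in $w$ and $g$.

**Lemma 3** *There is an absolute constant $C_0\ge2$ such that $\int e^{-(x-y)^2/3}d\mu(y)\le C_0$ for $\mu\in\{P,Q\}$ and all $x\in\mathbb R$. Consequently, if $Y$ has law $\pi_x$ and $U=-\log\kappa(x,Y)$, then*

$$\mathbb E\,e^{2U/3}\le C_0,\qquad \mathbb E\,U\le\tfrac32\log C_0,\qquad \mathbb E|Y-x|^3\le C.$$

*Proof* It suffices to bound the mass of an interval $J$ of length one. From $H\le1$ we get $P(J\cap(0,w))\le e$, and each endpoint has $P$-mass at most one. Thus $P(J)\le5$.

Let $q=Q(J)$. By Lemma 2,

$$q=\int_JH\,dQ=\int\Big(\int_J\kappa(x,y)\,dQ(y)\Big)dP(x)\le\int\min\{1,\,q\,e^{-\operatorname{dist}(x,J)^2}\}\,dP(x)\le C\big(1+\sqrt{\log_+q}\big).$$

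Hence $q\le C$. Finally, $\mathbb E e^{2U/3}\le\int\kappa(x,y)^{1/3}dQ(y)\le C_0$. The other two bounds follow from Jensen's inequality and from $U\ge(Y-x)^2$. □

Fix an absolute constant $\rho\ge1$ with $C_0e^{-2\rho^2/3}\le1/2$. Then points at distance at least $\rho$ from $x$ contribute at most $1/2$ to $\int e^{-(x-y)^2}d\mu(y)$, for $\mu\in\{P,Q\}$.

For finite $g$ and $y\in[0,w]$, the kernel $\kappa(x,y)$ is a positive multiple of $e^{-(\xi_x-y)^2}$, where

$$\xi_0=-g/2,\qquad \xi_w=w+g/2,\qquad \xi_x=x\ \text{ for } 0<x<w.$$

We use the classical fact that a nonzero sum $\sum_jp_j(t)e^{\alpha_jt}$, with real polynomials $p_j$ and distinct real $\alpha_j$, has fewer than $\sum_j(1+\deg p_j)$ real zeros [14, Part V]. The zero counting below follows the method of [7].

**Lemma 4** *Let $X$ be the support of $P$, and let $\Gamma=\{y\in[0,w]\mid H(y)=1\}$.*

a. *We have $|\Gamma|\le|X|\le C(1+w^2)$.*

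b. *The vectors $(\kappa(x,z))_{x\in X}$, for $z\in\Gamma$, are linearly independent. Hence the optimal $Q$ is unique and finitely supported.*

c. *If $g=\infty$, then $Q(\{0\})=Q(\{w\})=1$, and the limits of $H$ at the endpoints are less than one.*

*Proof* On $(0,w)$, $F$ agrees with the entire function $\tilde F(\zeta)=\int e^{-(\zeta-y)^2}dQ(y)$. We have $|\tilde F(\zeta)|\le C_0e^{(\operatorname{Im}\zeta)^2}$ and $\tilde F(-\rho)\le1/2$. Apply Jensen's formula on the disc of radius $2(w+\rho)$ about $-\rho$. It shows that $\tilde F-1$ has at most $C(1+w^2)$ zeros in $[0,w]$, which bounds $|X|$.

Suppose that $g<\infty$. Then $H$ extends to $\mathbb R$ as a sum $\tilde H$ of $|X|$ Gaussians with distinct centers $\xi_x$. Its derivative has at most $2|X|-1$ zeros, so $\tilde H$ has at most $|X|$ local maxima. Each interior point of $\Gamma$ is one of them. If $w\in\Gamma$, a maximizer of $\tilde H$ on $[w,\infty)$ is another, and likewise if $0\in\Gamma$. Thus $|\Gamma|\le|X|$. A nontrivial sum $\sum_{z\in\Gamma}\beta_ze^{-(\xi-z)^2}$ has fewer than $|\Gamma|$ zeros, so it cannot vanish at every $\xi_x$. This proves independence.

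Suppose that $g=\infty$, and let $\tilde H$ be the Gaussian sum over the interior points of $X$. Either $\tilde H=0$ or $\tilde H'(0)>0$. Since $\tilde H\le1$ on $(0,w)$, we get $\tilde H(0)<1$. Also $Q(\{0\})=F(0)\ge1$, so $1=H(0)=\tilde H(0)+P(\{0\})$. Hence $P(\{0\})>0$, and so $F(0)=1$. The same holds at $w$, which proves (c). The previous paragraph applies to the interior points of $\Gamma$ and $X$. In a linear dependence, the rows $x=0$ and $x=w$ force the coefficients of the two endpoints to vanish. This gives (a) and independence.

In both cases, an optimal $Q$ lives on $\Gamma$ and solves $F=1$ on $X$, so it is unique. □

We call the atoms of $Q$ its *levels*, and their masses their *weights*.

**Definition 4** For $s>0$, put $w_i=(b_i-a_i)\sqrt{sK}$, $g=G\sqrt{s/K}$ and $M_i(s)=M(w_i,g)$. The affine map from $[0,w_i]$ onto $[a_i,b_i]$ turns $\kappa$ into $e^{-sd_i}$. It turns $Q,P,H$ into objects denoted $Q_i^s,P_i^s,H_i^s$. Define

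$$N_*=N_*(\varepsilon)=\sup_{s>0}\ e^{-s\varepsilon}\prod_{i=1}^nM_i(s). \tag{5}$$

By (4), $1\le N_*<\infty$. For $s<s'$ we have

$$M_i(s)\le M_i(s')\le M_i(s)\,e^{C(s'-s)/s}. \tag{6}$$

The first inequality holds because the kernel decreases with $s$. For the second, Lemma 3 and Jensen's inequality give $\int e^{-s'd_i}dQ_i^s\ge\mathbb E e^{-(s'/s-1)U}\ge e^{-C(s'-s)/s}$.

The algorithm uses a sequence of grids that are refined one coordinate at a time.

**Algorithm 1**

0. Set $m=\lceil6n\log C_0\rceil$ and $s_k=k/\varepsilon$. For $1\le k\le m$ and $0\le j\le n$, form

$$\nu_{k,j}=Q_1^{s_{k+1}}\otimes\cdots\otimes Q_j^{s_{k+1}}\otimes Q_{j+1}^{s_k}\otimes\cdots\otimes Q_n^{s_k},\qquad \nu=\sum_{k,j}e^{-k}\nu_{k,j}.$$

1. Draw $y$ from $\nu/\nu(L)$, and calculate $f(y)$.
2. If $f(y)\le f_0$, halt. Otherwise, repeat from 1.

*Remark 1* By Lemma 4, each $\nu_{k,j}$ is supported on a finite Cartesian grid. Step 1 amounts to choosing $(k,j)$ and then drawing the coordinates independently. No triangulation is formed.

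## 4 Analysis of the algorithm

Two lemmas are needed. The first shows that Algorithm 1 finds every possible minimizer quickly. The second shows how to hide a minimizer from an arbitrary algorithm.

**Lemma 5** *For every $x\in L$, a draw $y$ of Algorithm 1 satisfies $d(x,y)\le\varepsilon$ with probability at least $1/(Cn^5N_*)$.*

*Proof* By (5) and (6), $\nu_{k,j}(L)\le\prod_iM_i(s_{k+1})\le e^{k+1}N_*$. Hence $\nu(L)\le Cn^2N_*$.

Fix $x$. For $i\le n$ and $k\le m+1$, take independent variables $Y_i^k$, with laws proportional to $e^{-s_kd_i(x_i,\cdot)}Q_i^{s_k}$. Put

$$U_i^k=s_kd_i(x_i,Y_i^k),\qquad Y^{k,j}=(Y_1^{k+1},\dots,Y_j^{k+1},Y_{j+1}^k,\dots,Y_n^k),\qquad T_{k,j}=d(x,Y^{k,j}).$$

By (3), the law of $Y^{k,j}$ has density at most $e^{-s_kd(x,\cdot)}$ with respect to $\nu_{k,j}$. Therefore

$$\nu\{y\mid d(x,y)\le\varepsilon\}\ \ge\ \mathbb E\sum_{k,j}e^{-s_k(\varepsilon-T_{k,j})}\,\mathbf 1\{T_{k,j}\le\varepsilon\}. \tag{7}$$

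By Lemma 3 and the choice of $m$, we have $\mathbb E\,T_{m,n}\le\varepsilon/4$. Thus $T_{m,n}\le\varepsilon$ with probability at least $3/4$. Define $t\ge1$ by $e^t=(4C_0nm)^{3/2}$. By Lemma 3 and a union bound, with probability at least $3/4$ we have $U_i^k\le t$ for all $i\le n$ and $k\le m$.

Suppose that both events occur, and let $(k,j)$ be the lexicographically first pair with $T_{k,j}\le\varepsilon$. If it is $(1,0)$, its term in (7) is at least $e^{-1}$. Otherwise $j\ge1$, because $T_{k,0}=T_{k-1,n}$. In that case

$$T_{k,j}\ge T_{k,j-1}-U_j^k/s_k>\varepsilon-t/s_k,$$

and its term is at least $e^{-t}$. So the right side of (7) is at least $e^{-t}/2\ge cn^{-3}$. Dividing by $\nu(L)$ proves the lemma. □

**Lemma 6** *Fix $s>0$ and $\varepsilon'>\varepsilon$. Let $x$ have independent coordinates with laws $P_i^s/M_i(s)$.*

a. *For all $y\in L$ and $t\ge0$,*

$$\Pr\{d(x,y)\le t\}\le e^{st}\prod_i\frac{H_i^s(y_i)}{M_i(s)}\le\frac{e^{st}}{\prod_iM_i(s)}.$$

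b. *For every algorithm there is a random sequence $y^1,y^2,\dots$, independent of $x$, with the following property. Let $\sigma$ be the first $k$ with $d(x,y^k)\le\varepsilon'$. For every Borel set $B\subseteq L$, the mean of $\#\{k\le\sigma\mid y^k\in B\}$ is at most the supremum over $\mathcal F(K,G)$ of the algorithm's expected number of evaluations in $B$.*

*Proof* Part (a) is Markov's inequality applied to $e^{-sd(x,y)}$.

For (b), suppose first that $G<\infty$. Choose a smooth, concave, nondecreasing function $\psi$ that equals the identity on $(-\infty,\varepsilon]$ and is constant on $[\varepsilon',\infty)$. Then $\psi(\varepsilon')>\varepsilon$. On $L$, the function $q=d(x,\cdot)$ is a quadratic polynomial with Hessian $2KI$. So $f_x=\psi(q)$ satisfies

$$\nabla^2f_x=2K\psi'(q)I+\psi''(q)\nabla q\nabla q^T\le2KI.$$

Its minimum is $0$ and is attained at $x$, where its partial derivatives are $0$ or $\pm G$. Thus $f_x\in\mathcal F(K,G)$, with target $f_0=\varepsilon$ for every $x$.

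Let $y^k$ be the points chosen by the algorithm when $f_0=\varepsilon$ and every answer is $\psi(\varepsilon')$. On $f_x$, with the same random choices, it receives these answers at all steps before $\sigma$. It therefore evaluates every $y^k$ with $k\le\sigma$. Averaging over $x$ gives (b).

If $G=\infty$, build $f_x$ with a finite $G'$ in place of $G$, keeping the law of $x$. The sequence $y^k$ does not depend on $G'$. The corresponding index increases to $\sigma$ as $G'\to\infty$, so monotone convergence gives (b). □

**Theorem 1** *For all $n$, $L$, $K>0$, $0\le G\le\infty$ and $\varepsilon>0$,*

$$\tfrac12N_*\le\mathcal N\le Cn^5N_*.$$

*The upper bound holds for the cost of Algorithm 1.*

*Proof* The upper bound follows from (2) and Lemma 5.

For the lower bound, put $A=e^{-s\varepsilon'}\prod_iM_i(s)$. Lemma 6a gives $\Pr\{\sigma\le k\}\le k/A$. Hence $\mathbb E\sigma\ge\int_0^A(1-t/A)\,dt=A/2$. By Lemma 6b with $B=L$, every algorithm has cost at least $A/2$. Let $\varepsilon'\downarrow\varepsilon$, and take the supremum over $s$. □

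*Remark 2* The lower bound also holds for algorithms that observe derivatives, since $f_x$ is locally constant at every point evaluated before step $\sigma$.

**Corollary 1** *The least size of a set $S\subset L$ with $\max_x\min_{y\in S}d(x,y)\le\varepsilon$ lies between $N_*$ and $Cn^6N_*\log(2nN_*)$. Evaluating such a set reaches the target for every $f\in\mathcal F(K,G)$. For $G=\infty$, this size is the least number of datapoints whose Delaunay uncertainty is at most $\varepsilon/K$ throughout $L$.*

*Proof* The lower bound is a union bound in Lemma 6a.

For the upper bound, consider the sets $\{y\mid d(x,y)\le\varepsilon\}$. For finite $G$ they are intersections of $L$ with Euclidean balls. For $G=\infty$, each agrees on any finite set with its counterpart for a large finite $G$. Their VC dimension is therefore at most $n+1$. By [9], in a family of VC dimension at most $v$, all members of probability at least $p$ are met by one set of $C(v/p)\log(2v/p)$ points. Apply this with Lemma 5.

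The last two statements follow from (2) and Lemma 1. □

## 5 Necessity of the grid and the role of the boundary

In this section $L=[0,1]^n$ and $\varepsilon=nD$, where $K,G,D$ do not depend on $n$. Dropping the index $i$, we have

$$N_*=e^{nR},\qquad R=\sup_{s>0}\{\log M(s)-sD\}. \tag{8}$$

By (4),

$$\sqrt{\frac{K}{2\pi eD}}\le e^R\le\sqrt{\frac{K}{2\pi eD}}+2. \tag{9}$$

The function $M(s)$ is continuous by (6), and $\limsup_{s\to0}M(s)\le2$. So the supremum in (8) is attained whenever $R>\log2$, and in particular when $D\le cK$. By (4) again, every maximizer satisfies $sD\to1/2$ as $D/K\to0$, uniformly in $G$.

Assume now that the supremum is attained. Fix a maximizer $s$, and let $M,Q,P,H,X,\Gamma$ and $\kappa=e^{-sd_1}$ refer to it, on $[0,1]$. For $z\in\Gamma$, let $B_\eta(z)$ be the set of points of $[0,1]$ within $\eta$ of $z$. If $G=\infty$ and $z$ is an endpoint, let $B_\eta(z)=\{z\}$ instead.

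**Definition 5** A point $y\in L$ is *$\eta$-matched* if, for each level $z$ of $Q$, at least a fraction $Q(\{z\})/M-\eta$ of its coordinates lie in $B_\eta(z)$.

For small $\eta$, almost all coordinates of a matched point lie near the levels, with frequencies nearly proportional to the weights.

Take $x$ as in Lemma 6, and define $\varepsilon'$ by $e^{s(\varepsilon'-\varepsilon)}=2$. Call $x$ *typical* if each element of $X$ occurs among its coordinates with frequency within $n^{-1/3}$ of its probability. By Chebyshev's inequality, $x$ is typical with probability tending to one.

**Lemma 7** *For each $\eta>0$ there is $\gamma>0$ such that, for all large $n$, every $y$ that is not $\eta$-matched satisfies*

$$\Pr\{x\text{ is typical and }d(x,y)\le\varepsilon'\}\le e^{-2\gamma n}/N_*.$$

*Proof* Suppose not. Along a sequence of dimensions, there are then unmatched points $y$ for which this probability is at least $e^{-o(n)}/N_*$.

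Fix $\lambda:X\to\mathbb R$ with $\int\lambda\,dP=0$, and put $H_\lambda(z)=\int e^{\lambda(u)}\kappa(u,z)\,dP(u)$. For typical $x$ we have $\sum_i\lambda(x_i)=o(n)$. Markov's inequality therefore bounds the probability by $e^{o(n)}N_*^{-1}\prod_iH_\lambda(y_i)$. Hence

$$\liminf\frac1n\sum_i\log H_\lambda(y_i)\ge0. \tag{10}$$

By Lemma 4, for every $\delta>0$ the function $H$ is bounded away from one outside $\bigcup_{z\in\Gamma}B_\delta(z)$. Taking $\lambda=0$ in (10), we see that only $o(n)$ coordinates lie outside this union. Pass to a subsequence on which the fraction of coordinates in $B_\delta(z)$ converges to a number $\mu(z)$, for each $z\in\Gamma$. These limits are the same for all small $\delta$, and they sum to one.

The function $H_\lambda$ is bounded above, and it is positive and continuous on each small $B_\delta(z)$. So (10) gives

$$\sum_{z\in\Gamma}\mu(z)\log H_\lambda(z)\ge0$$

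for every admissible $\lambda$, with equality at $\lambda=0$. Differentiating at $\lambda=0$ shows that $\sum_z\kappa(u,z)\mu(z)$ is constant for $u\in X$. Integration against $P$ shows that the constant is $1/M$. By Lemma 4b, $\mu=Q/M$. Thus $y$ is eventually $\eta$-matched, a contradiction. □

**Theorem 2** *Let $L=[0,1]^n$ and $\varepsilon=nD$, with $K,G,D$ fixed, and suppose that the supremum in (8) is attained at $s>0$. For each $\eta>0$ there is $\gamma>0$ such that the following holds for all large $n$. If an algorithm has cost at most $e^{\gamma n}N_*$, then its worst-case expected number of $\eta$-matched evaluations is at least $N_*/32$.*

*Proof* Take $\gamma$ from Lemma 7, and take $y^k$ and $\sigma$ from Lemma 6. Put $T=8e^{\gamma n}N_*$. For large $n$, each of the following events has probability at most $1/8$:

- $\sigma>T$, by Markov's inequality and Lemma 6b;
- $x$ is not typical;
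- $x$ is typical and $d(x,y^k)\le\varepsilon'$ for an unmatched $y^k$ with $k\le T$, by Lemma 7;
- $d(x,y^k)\le\varepsilon'$ for one of the first $\lfloor N_*/16\rfloor$ matched points of the sequence, by Lemma 6a.

If none of them occurs, then $y^1,\dots,y^\sigma$ include at least $N_*/16$ matched points. Apply Lemma 6b with $B$ the set of matched points. □

*Remark 3* Consider a nonadaptive design in which each point is uniformly distributed on the cube. Examples are pure random search, Latin hypercubes and randomly shifted lattice rules. Averaging Lemma 6a over $y$ shows that its cost is at least $\frac12N_*\big(\int_0^1H\big)^{-n}$. Since $\Gamma$ is finite, $\int_0^1H<1$, so the loss is exponential.

It remains to locate the levels. The next lemma uses the normalized units of Definition 3.

**Lemma 8** *There are absolute constants $c_2,C_2>0$ with the following properties.*

a. *If $g\le c_2\min\{1,w\}$, then every level is at distance at least $c_2\min\{1,w\}$ from $\{0,w\}$.*

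b. *If $w\ge1$ and $g\ge C_2$, then $0$ and $w$ are levels, with weights at least $1/2$.*

*Proof* We first show that every interior point $x$ of $X$ satisfies $x\ge c_1$, for an absolute constant $0<c_1\le1$. The function $F$ has a local minimum at $x$. For $Y$ with law $\pi_x$, the conditions $F'(x)=0$ and $F''(x)\ge0$ read $\mathbb EY=x$ and $\mathbb E(Y-x)^2\ge1/2$. Since $Y\ge0$, we get $\mathbb E|Y-x|\le2x$. By the Cauchy–Schwarz inequality and Lemma 3,

$$\tfrac14\le\mathbb E|Y-x|\ \mathbb E|Y-x|^3\le Cx.$$

By uniqueness, $Q$ is symmetric, so it suffices to consider the endpoint $0$. Lemma 4c settles $g=\infty$, so let $g$ be finite. For a level $z<w$, let $Z$ take the value $\xi_x$ with probability $P(\{x\})\kappa(x,z)$. Since $H$ is maximal at $z$, its right derivative there is nonpositive, and so $\mathbb EZ\le z$. If $z>0$, then also $H''(z)\le0$, which gives $\mathbb E(Z-z)^2\le1/2$.

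(a) We may assume that $g\le1$ and $z\le\min\{1,w/2\}$. We claim that $Z\ge c\min\{1,w\}$ with probability at least $c$.

If $w\le3\rho+3$, this follows from $P([w/2,w])\ge1/2$ and $\kappa\ge e^{-w^2-w}$.

Otherwise, $F(\rho+2)\ge1$ yields a level $z'\in(2,2\rho+2)$. In the sum $H(z')=1$, the atom at $0$ contributes at most $e^{-4}$, and the atoms at distance at least $\rho$ contribute at most $1/2$. Hence $P([c_1,3\rho+2])\ge1/4$, and the claim follows again.

Since $Z\ge-g/2$ always, we get $z\ge c^2\min\{1,w\}-g/2$. This proves (a) for small $c_2$.

(b) Put $\delta=\log(2C_0)/g$, which is less than one for large $g$. Then

$$1\le F(0)\le Q([0,\delta])+C_0e^{-g\delta},$$

so $Q([0,\delta])\ge1/2$. Suppose that $z\in(0,\delta]$ is a level. The bound on the second moment gives $p:=\Pr\{Z=-g/2\}\le2/g^2$. All other values of $Z$ are at least $c_1$. For $g\ge2$, therefore,

$$\delta\ge\mathbb EZ\ge(1-p)c_1-pg/2\ge c_1/2-1/g.$$

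This is impossible for large $g$. Hence $Q(\{0\})\ge1/2$. □

**Theorem 3** *There are absolute constants $c_3,C_3>0$ such that the following holds for $L=[0,1]^n$ and $\varepsilon=nD$, with $K,G$ and $D\le c_3K$ fixed.*

a. *Let $G\le c_3\sqrt{KD}$. Then Algorithm 1 keeps distance at least $c_3\sqrt{D/K}$ from the boundary. For any fixed $\alpha>0$, an algorithm in which every evaluation has at least $\alpha n$ binding constraints has cost at least $e^{\gamma n}N_*$.*

b. *Let $G\ge C_3\sqrt{KD}$. For any fixed $\delta>0$, an algorithm in which every evaluation has fewer than $c_3n\sqrt{D/K}$ coordinates within $\delta$ of a bound has cost at least $e^{\gamma n}N_*$.*

*The two lower bounds hold for all large $n$, with some $\gamma>0$ independent of $n$ and of the algorithm.*

*Proof* For small $c_3$, the supremum in (8) is attained at some $s\in[1/(4D),1/D]$. Also, every $s_k$ used by Algorithm 1 is at most $C/D$.

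(a) For all these values of $s$, we have $g=G\sqrt{s/K}\le Cc_3$ and $g/w=G/K\le c_3$, where we take $c_3\le1$. So Lemma 8a applies when $c_3$ is small. In the original units, the levels are at distance at least $c_2\min\{1/w,1\}\ge c\sqrt{D/K}$ from the bounds. This proves the first statement. For small $\eta$, an $\eta$-matched point has at most $|\Gamma|\eta n<\alpha n$ binding constraints. The algorithm in question thus evaluates no matched point, and Theorem 2 applies.

(b) At the maximizer, $w\ge1$ and $g\ge C_3/2$, and $M\le C\sqrt{K/D}$ by (4). By Lemma 8b, $0$ is a level with weight at least $1/2$. Take $\eta=\min\{\delta,1/(4M)\}$. Every $\eta$-matched point has at least $n/(4M)$ coordinates within $\delta$ of $0$. For small $c_3$ the algorithm evaluates no such point, and Theorem 2 applies. □

*Remark 4* For $G=\infty$, Lemma 4c shows that a matched point has a fraction $2/M$ of its coordinates exactly at the bounds, up to $O(\eta)$. As $D/K\to0$, this fraction is asymptotic to $\sqrt{8\pi D/K}$. For an equispaced grid of the same accuracy, the average fraction is asymptotic to $4\sqrt{D/K}$, which is smaller. Under a curvature bound alone, the accumulation of datapoints on the boundary is thus required for worst-case optimality in high dimension.

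## 6 Results

### 6.1 Explicit values

A full equispaced grid on the unit cube needs about $\frac12\sqrt{K/D}$ points per axis to reach the tolerance $nD$. By (9), it loses a factor per coordinate that tends to $\sqrt{\pi e/2}\approx2.07$ as $D/K\to0$. Algorithm 1 avoids this loss while keeping the Cartesian structure, because it evaluates only a random subset of its grids.

On a box with unequal sides, short coordinates are frozen. Indeed, let $g=0$ and $w\le\sqrt2$. The measures $Q=e^{w^2/4}\delta_{w/2}$ and $P=\frac12e^{w^2/4}(\delta_0+\delta_w)$ are feasible and have equal mass. So the only level is the midpoint.

At coarse tolerances, (5) can be evaluated exactly.

**Proposition 1** *Let $L=[-1,1]^n$, $K=1$, $G=0$ and $\varepsilon=n(1-r^2)$, with $0<r\le1/\sqrt2$. Then*

$$\frac1n\log N_*=I(r):=\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r).$$

*The supremum in (5) is attained at a value of $s$ whose levels are $\pm r$.*

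*Proof* Recall that $I(r)=\max_u\{ur-\log\cosh u\}$, attained at $u=\operatorname{artanh}r$, and that $\log\cosh\sqrt t$ is concave in $t\ge0$.

For the measure $\frac12(\delta_r+\delta_{-r})$, we have $-\log F(x)=s(x^2+r^2)-\log\cosh(2srx)$. This is convex in $x^2$, so it is largest at $x^2=0$ or $x^2=1$. Rescaling the measure to satisfy (3) gives

$$\log M(s)-s(1-r^2)\le\max\{s(2r^2-1),\ 2sr^2-\log\cosh(2sr)\}\le I(r).$$

Now take $s=\operatorname{artanh}(r)/(2r)$. For the measure $\frac12(\delta_1+\delta_{-1})$, the function $\log H(y)=-s(1+y^2)+\log\cosh(2sy)$ is concave in $y^2$ and stationary at $y=r$. Rescaling this measure so that $H\le1$ gives the reverse inequality at this $s$. □

For example, evaluating only the center of this cube has worst-case error $n$. Halving that error takes $(1.3187\ldots)^n$ evaluations, up to a polynomial factor. The optimal levels are then $\pm1/\sqrt2$. This is a worst-case counterpart of the shrinking effect observed in [23].

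### 6.2 Two further function classes

Write $N_*^0(K,\varepsilon)$ for (5) with $G=0$.

**Theorem 4** *For every box and every $\varepsilon>0$, the optimal cost satisfies the following bounds.*

a. *For functions with Euclidean Lipschitz constant $\hat L$, it lies between $\frac12N_*^0(\hat L^2/\varepsilon,\varepsilon)$ and $Cn^5N_*^0(\hat L^2/\varepsilon,\varepsilon)$.*

b. *For functions whose gradient is $2K$-Lipschitz and vanishes at some global minimizer, it lies between $\frac12N_*^0(K,2\varepsilon)$ and $Cn^7N_*^0(K,2\varepsilon)$.*

*Proof* (a) With $K=\hat L^2/\varepsilon$, the condition $d(x^*,y)\le\varepsilon$ means $\hat L\|y-x^*\|\le\varepsilon$. Lemma 5 thus gives the upper bound. For the lower bound, repeat Lemma 6 and Theorem 1 with $f_x(y)=\min\{\hat L\|y-x\|,\sqrt{\varepsilon\varepsilon'}\}$. This function is constant where $d(x,y)\ge\varepsilon'$.

(b) For the lower bound, use $f_x(y)=\chi(\|y-x\|)$, where

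$$\chi(0)=0,\qquad \chi'(t)=2K\max\{0,\min\{t,r-t\}\},\qquad Kr^2=2\varepsilon'.$$

Its gradient is $2K$-Lipschitz, and it equals $\varepsilon'$ wherever $d(x,y)\ge2\varepsilon'$. The argument of Theorem 1 applies with $2\varepsilon$ in place of $\varepsilon$.

For the upper bound, put $\theta=1-1/(2n)$. Applying (6) to $\theta s$ and $s$ gives $N_*^0(K,2\theta\varepsilon)\le CN_*^0(K,2\varepsilon)$. Draw $y$ as in Algorithm 1, with tolerance $2\theta\varepsilon$. From $z_0=y$, take $4n$ projected gradient steps of size $1/(4K)$ on

$$\phi(z)=f(z)+K\|z-y\|^2.$$

This function is convex, and its gradient is $4K$-Lipschitz. For such steps, $\phi(z_t)\le\phi(u)+2K\|y-u\|^2/t$ for every $u\in L$ (see the proof of Theorem 3.1 in [2]).

Suppose that $K\|y-x^*\|^2\le2\theta\varepsilon$, and take $u=(y+x^*)/2$. Then $\phi(u)\le f(x^*)+\theta\varepsilon$ and $2K\|y-u\|^2\le\varepsilon$. Hence

$$f(z_{4n})\le f(x^*)+\varepsilon-\varepsilon/(4n).$$

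Now replace the gradients by one-sided differences of step $h$, taken inside $L$. Each entry has error at most $Kh$, and $\|\nabla f\|\le2K\operatorname{diam}L$. So a value of $h$ depending only on $L,K,\varepsilon$ changes the final function value by less than $\varepsilon/(4n)$. Each draw costs $O(n^2)$ evaluations. Repeating the draws and using Lemma 5 completes the proof. □

## 7 Conclusions

For the class $\mathcal F(K,G)$, the worst-case cost of bound-constrained derivative-free optimization is given by (5), up to a factor $O(n^5)$. This answers the two questions of the introduction in the worst case.

- No lattice, and no adaptive rule, improves on random subsets of weighted Cartesian grids by more than this factor. On high-dimensional cubes, under the hypotheses of Theorem 2, abandoning the optimal grid has an exponential cost.
- In the regime of Theorem 3, the need for evaluations near the boundary is decided by the size of the multipliers relative to $\sqrt{KD}$.

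These results have limitations. Algorithm 1 needs $K$, $G$ and $\varepsilon$, and only its evaluations are counted. It makes no use of a surrogate, so it is a benchmark for methods such as that of [4], which may do far better on individual functions. Theorem 3 locates the boundary threshold only up to a constant factor. For functions with Lipschitz gradient, we have determined the cost only when a minimizer is stationary. Finally, the bound $C(1+w^2)$ on the number of levels need not be sharp; for the related problem of the amplitude-constrained Gaussian channel, the exponent is $4/3$ [10].
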